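# A short proof of strong convergence for a monotone hybrid algorithm with generalized projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Aibinu's strong convergence theorem for a monotone hybrid algorithm, which finds a zero of a maximal monotone operator that is also a fixed point of a closed generalized nonexpansive mapping. The proof rests on one inequality, obtained from the three-point identity, and one weak cluster point. It works in every smooth and uniformly convex Banach space, so uniform smoothness is not needed, and neither is the condition $\beta_n\to1$. The retractions in the projection step and in the limit are taken to satisfy the inequality that the original paper attributes to them, which makes them generalized projections. A two-dimensional example shows that the statement is false if they are instead taken literally to be sunny retractions.

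## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, let $A\subset E\times E^*$ be maximal monotone, and let $T$ be a mapping defined on a closed convex set $K\subset E$. The problem considered here is to approximate a point of $F(T)\cap A^{-1}0$, where $F(T)$ is the fixed point set of $T$. When $A$ is the subdifferential of a convex function, such a point is a minimizer that is fixed by $T$.

Hybrid methods obtain strong convergence by projecting the initial point onto convex sets that contain all solutions. Matsushita and Takahashi [11] used such a method for relatively nonexpansive mappings. Su, Wang and Shang [13] treated closed hemi-relatively nonexpansive mappings by a version with nested sets, the monotone hybrid method. Klin-eam and Suantai [10] combined it with the resolvents of $A$. The shrinking projection method of Takahashi, Takeuchi and Kubota [14] is closely related (see He and Shi [6]).

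Aibinu [1, Theorem 3.3] considered a mapping $T:K\to E$, inserted a retraction onto $K$ after the resolvent, and added a second averaging step. This gives the iteration (3.1) below. Its strong convergence is asserted in [1] for uniformly convex and uniformly smooth $E$, under the conditions $\liminf(1-\lambda_n)>0$, $\beta_n\to1$ and $r_n\ge a>0$.

One point in that statement has to be settled first. In [1] the retraction $R_C$ onto a set $C$ is called sunny, and it is also taken to satisfy
$$\varphi(p,R_Cy)+\varphi(R_Cy,y)\le\varphi(p,y)\qquad(p\in C),\tag{1.1}$$
with $\varphi$ as in Definition 2.1. This is Lemma 2.9(ii) of [1], on which the proof there depends. In a Hilbert space the metric projection has both properties, but in general they are incompatible. Here (1.1) is used as the definition of $R_C$, and the existence of $R_C$ is proved. Example 3.5 shows that the theorem is false under the other reading. Remark 3.6 shows that the same proof covers that reading whenever the iterates exist and the sets $Q_n$ retain the solutions.

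Earlier proofs for schemes of this kind follow two routes. One shows that the iterates form a Cauchy sequence and then estimates the residuals one after another, using the uniform continuity of the duality mapping and of its inverse. It is taken in [1] and, for a related scheme, in the recent paper of Uba [15]. The other, due to Kimura and Takahashi [9], obtains convergence from a theorem on projections onto Mosco convergent sets. The proof below needs neither set of tools. A single inequality, (3.2), shows that the iteration is well defined and controls the residuals of $A$ and $T$ together. Beyond textbook facts and the existence of the resolvent, it uses two elementary lemmas, both proved in full.

## 2. Preliminaries

Throughout, $E$ is a smooth and uniformly convex real Banach space, and $\to$ denotes norm convergence. Such a space is reflexive and strictly convex.

**Definition 2.1. Duality mapping:** For $y\in E$, let $Jy\in E^*$ be the functional with $\langle y,Jy\rangle=\|y\|^2=\|Jy\|^2$. The mapping $J:E\to E^*$ is bijective and norm-to-weak\* continuous, and it is the Gâteaux derivative of $\frac12\|\cdot\|^2$ (see [5]). Put
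$$\varphi(p,y)=\|p\|^2-2\langle p,Jy\rangle+\|y\|^2\ \ge\ (\|p\|-\|y\|)^2.\tag{2.1}$$
Then $\langle p,Jy\rangle$ and $\varphi(p,y)$ are jointly continuous in $(p,y)$. The function $\varphi(\cdot,y)$ is convex, coercive and weakly lower semicontinuous. Expanding the terms gives the three-point identity
$$\varphi(p,y)=\varphi(p,z)+\varphi(z,y)+2\langle z-p,Jy-Jz\rangle.\tag{2.2}$$

**Definition 2.2. Generalized nonexpansive mappings:** As in [1], a mapping $T:K\to E$ is *generalized nonexpansive* if $F(T)\neq\emptyset$ and $\varphi(p,Ty)\le\varphi(p,y)$ for all $p\in F(T)$ and $y\in K$. It is *closed* if its graph is norm closed. In particular, a retraction $R$ of $E$ onto $K$ is generalized nonexpansive if $\varphi(p,Ry)\le\varphi(p,y)$ for all $p\in K$ and $y\in E$.

**Definition 2.3. Resolvent:** A set $A\subset E\times E^*$ is *monotone* if $\langle s-y,s^*-y^*\rangle\ge0$ for all $(s,s^*),(y,y^*)\in A$. It is *maximal monotone* if, in addition, no larger set is monotone. In that case, for $r>0$ and $y\in E$ there is a unique point $J_ry$ with $r^{-1}(Jy-JJ_ry)\in A(J_ry)$ (see [12]).

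**Definition 2.4. Generalized projection:** For $C\subset E$ and $y\in E$, write $z=R_Cy$ if $z\in C$ and $\varphi(p,z)+\varphi(z,y)\le\varphi(p,y)$ for all $p\in C$, as in (1.1). By (2.2), this inequality is equivalent to
$$\langle z-p,Jy-Jz\rangle\ge0\qquad(p\in C).\tag{2.3}$$

The first lemma is a special case of a result of Kamimura and Takahashi [8]. The second is due to Alber [2], whose notation for $R_C$ is $\Pi_C$.

**Lemma 2.5.** *If $\varphi(b_n,c_n)\to0$ and one of the sequences $\{b_n\}$, $\{c_n\}$ converges to $q$, then so does the other. In particular, $\varphi(b,c)=0$ implies $b=c$.*

*Proof.* By (2.1), both $\|b_n\|$ and $\|c_n\|$ tend to $\|q\|$, and $\langle b_n,Jc_n\rangle\to\|q\|^2$. This settles the case $q=0$. Otherwise
$$\left\|\frac{b_n}{\|b_n\|}+\frac{c_n}{\|c_n\|}\right\|\ge\frac{\langle b_n,Jc_n\rangle}{\|b_n\|\|c_n\|}+1\to2,$$
and uniform convexity gives $b_n-c_n\to0$. ∎

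**Lemma 2.6.** *The point $R_Cy$ is unique when it exists, and it exists when $C$ is nonempty, closed and convex.*

*Proof.* By (1.1) and Lemma 2.5, $R_Cy$ is the only minimizer of $\varphi(\cdot,y)$ on $C$. If $C$ is nonempty, closed and convex, a minimizer $z$ exists by reflexivity. For $p\in C$, the derivative $2\langle p-z,Jz-Jy\rangle$ of $\varphi(\cdot,y)$ at $z$ in the direction $p-z$ is nonnegative, which is (2.3). ∎

## 3. Main Results

**Theorem 3.1.** *Let $K$ be a nonempty closed convex subset of a smooth and uniformly convex Banach space $E$. Let $A\subset E\times E^*$ be maximal monotone, and let $R$ be any generalized nonexpansive retraction of $E$ onto $K$, sunny or not. Let $T:K\to E$ be closed and generalized nonexpansive, with $F:=F(T)\cap A^{-1}0\ne\emptyset$. Suppose that $\lambda_n,\beta_n\in[0,1]$, $\liminf(1-\lambda_n)>0$ and $r_n\ge a>0$. With $R_C$ as in Definition 2.4, put*
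$$\begin{cases}
x_1=x\in K,\quad K_0=Q_0=K,\\
u_n=J^{-1}\big(\lambda_nJx_n+(1-\lambda_n)JTR(J_{r_n}x_n)\big),\\
v_n=J^{-1}\big(\beta_nJu_n+(1-\beta_n)JTR(J_{r_n}x_n)\big),\\
K_n=\{u\in K_{n-1}\cap Q_{n-1}:\varphi(u,v_n)\le\varphi(u,x_n)\},\\
Q_n=\{u\in K_{n-1}\cap Q_{n-1}:\langle x_n-u,Jx-Jx_n\rangle\ge0\},\\
x_{n+1}=R_{K_n\cap Q_n}x.
\end{cases}\tag{3.1}$$
*Then $\{x_n\}$ is well defined, $R_Fx$ exists, and $x_n\to R_Fx$.*

*Proof.* Whenever $x_n$ is defined, put $y_n=J_{r_n}x_n$, $z_n=Ry_n$ and $t_n=1-\lambda_n\beta_n\ge1-\lambda_n$. The two averaging steps then combine into
$$Jv_n=(1-t_n)Jx_n+t_nJTz_n.$$

**Step 1: The iteration is well defined.** Let $p\in F$. Monotonicity of $A$ gives $\langle y_n-p,Jx_n-Jy_n\rangle\ge0$. So, by Definition 2.2 and (2.2),
$$\varphi(p,Tz_n)\le\varphi(p,z_n)\le\varphi(p,y_n)\le\varphi(p,x_n)-\varphi(y_n,x_n).$$
Take $z=v_n$ in (2.2), and average the cases $y=x_n$ and $y=Tz_n$ with weights $1-t_n$ and $t_n$. The pairings cancel, and dropping the term $(1-t_n)\varphi(v_n,x_n)\ge0$ leaves
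$$\varphi(p,v_n)+t_n\varphi(v_n,Tz_n)\le(1-t_n)\varphi(p,x_n)+t_n\varphi(p,Tz_n).$$
The last two displays give
$$t_n\big[\varphi(y_n,x_n)+\varphi(v_n,Tz_n)\big]\le\varphi(p,x_n)-\varphi(p,v_n)\qquad(p\in F).\tag{3.2}$$

Write $C_n=K_n\cap Q_n$. Suppose that $C_{n-1}$ is closed and convex, $F\subset C_{n-1}$ and $x_n=R_{C_{n-1}}x$, as is the case for $n=1$. Then $Q_n=C_{n-1}$ by (2.3), so $C_n=K_n$. This set is closed and convex because $\varphi(u,v_n)-\varphi(u,x_n)$ is continuous and affine in $u$. It contains $F$ by (3.2). Hence $x_{n+1}$ exists by Lemma 2.6, and the induction continues. For every $n$, (1.1) now reads
$$\varphi(u,x_n)+\varphi(x_n,x)\le\varphi(u,x)\qquad(u\in C_{n-1}).\tag{3.3}$$

**Step 2: $\{x_n\}$ and $\{v_n\}$ have a common limit.** Taking $u=x_{n+1}$ and $u\in F$ in (3.3) shows that $\varphi(x_n,x)$ increases to a finite limit $\ell$. Thus $\{x_n\}$ is bounded, and a subsequence converges weakly to some $q$, with $\varphi(q,x)\le\ell$. Each $C_n$ is weakly closed and contains a tail of the sequence, so it contains $q$. By the definition of $K_n$ and (3.3),
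$$\varphi(q,v_n)\le\varphi(q,x_n)\le\ell-\varphi(x_n,x)\to0.$$
Lemma 2.5 gives $x_n\to q$ and $v_n\to q$.

**Step 3: The limit is $R_Fx$.** Fix $p\in F$. By Step 2, the right side of (3.2) tends to $0$. Since $\liminf t_n>0$, Lemma 2.5 gives $y_n\to q$ and $Tz_n\to q$. As $q\in K$, also $\varphi(q,z_n)\le\varphi(q,y_n)\to0$, so $z_n\to q$. Since $T$ is closed, $Tq=q$.

For $(s,s^*)\in A$, monotonicity and $r_n\ge a$ give
$$\langle s-y_n,s^*\rangle\ge r_n^{-1}\langle s-y_n,Jx_n-Jy_n\rangle\to0.$$
Hence $\langle s-q,s^*\rangle\ge0$, and $0\in Aq$ by maximality. Thus $q\in F$. Letting $n\to\infty$ in (3.3) gives $\varphi(u,q)+\varphi(q,x)\le\varphi(u,x)$ for all $u\in F$, that is, $q=R_Fx$. ∎

With $R_C$ understood through (1.1), Theorem 3.3 of [1] is the special case in which $E$ is uniformly smooth, $R$ is the retraction onto $K$ used there, and $\beta_n\to1$. Its two corollaries follow as well.

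**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, the conclusion also holds when $v_n$ is replaced by $u_n$ in the definition of $K_n$.*

*Proof.* Take $\beta_n=1$. ∎

**Corollary 3.3.** *In Theorem 3.1, let $E$ be a Hilbert space, and let $P_C$ denote the metric projection onto $C$. Then the sequence (3.1), with $J=I$, $R=P_K$ and $x_{n+1}=P_{K_n\cap Q_n}x$, converges strongly to $P_Fx$.*

*Proof.* Here $\varphi(p,y)=\|p-y\|^2$, so $R_C=P_C$. ∎

**Remark 3.4.** The idea of obtaining the limit from the nested sets alone, before the operators are examined, is that of Kimura and Takahashi [9]. Step 2 carries it out directly, by the weak lower semicontinuity argument familiar from hybrid methods. The limit is tested in the inequality defining $K_n$ also by Bauschke, Chen and Wang [4, Lemma 3.5], in finite dimensions and after a Cauchy argument. The averaged form of (2.2) is the known bias–variance identity for Bregman distances (cf. [3]).

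The saving comes from keeping both residuals in (3.2) and passing to the limit in (3.3) itself. No estimate of $u_n$ is needed, nor any continuity of $J^{-1}$, any gauge function for uniform convexity, or a proof that $F$ is closed and convex.

The remaining two items concern the reading of $R_C$ and play no part in the proof above.

**Example 3.5.** *With sunny retractions in the last line of (3.1), the iteration can break down under all the hypotheses of [1].*

Let $E=\mathbb R^2$ with $\|(s,t)\|=(s^4+t^4)^{1/4}$. This space is uniformly convex and uniformly smooth, and $J(s,t)=(s^3,t^3)/\|(s,t)\|^2$ away from the origin. Put $K=[0,\infty)^2$ and $L=[0,\infty)\times\{0\}$. With $s^+=\max\{s,0\}$, the mappings
$$S_K(s,t)=(s^+,t^+),\qquad S_L(s,t)=(s^+,0)$$
are nonexpansive retractions onto $K$ and $L$. Both are sunny, that is, $S(Sy+\alpha(y-Sy))=Sy$ for $\alpha\ge0$. For either mapping $S$ and any $p$ in its range, comparing coordinates gives
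$$\|Sy\|\le\|y\|,\qquad\langle p,JSy\rangle\ge\langle p,Jy\rangle,\qquad\langle Sy,Jp\rangle\ge\langle y,Jp\rangle.$$
Hence $\varphi(p,Sy)\le\varphi(p,y)$ and $\varphi(Sy,p)\le\varphi(y,p)$. So $S$ is generalized nonexpansive both in the sense of [1] and in that of Ibaraki and Takahashi [7], where the arguments of $\varphi$ are reversed.

Take $A=0$, $R=S_K$, $T(s,t)=(t,-s)$, $\lambda_n=0$, $\beta_n=r_n=1$ and $x=(1,1)$. The mapping $T$ is continuous, preserves the norm and has $F(T)=\{0\}$. It is therefore closed and generalized nonexpansive in both senses. Now $v_1=(1,-1)$, $K_1=L$ and $Q_1=K$, so the sunny retraction gives $x_2=S_Lx=(1,0)$. Then $v_2=(0,-1)$, and
$$K_2=\{(s,0)\in L:s^2+1\le(s-1)^2\}=\{(0,0)\},$$
$$Q_2=\{(s,0)\in L:(1-s)(2^{-1/2}-1)\ge0\}=[1,\infty)\times\{0\}.$$
Thus $Q_2$ excludes the only solution, $K_2\cap Q_2$ is empty, and $x_3$ does not exist.

**Remark 3.6.** Suppose that points $x_{n+1}\in K_n\cap Q_n$ are chosen for all $n$ by any rule, and that $F\subset Q_n$ for all $n$. Then $F\subset C_n$ by (3.2) and induction. Also, (3.3) holds for $u\in Q_n$ by (2.2) and the definition of $Q_n$. Steps 2 and 3 therefore apply unchanged, and $x_n\to q\in F$.

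If the rule is the sunny generalized nonexpansive retraction of [7], then its characterizing inequality gives $\langle x-x_{n+1},Jx_{n+1}-Jp\rangle\ge0$ for $p\in F$. In the limit, $\langle x-q,Jq-Jp\rangle\ge0$ for all $p\in F$. This is the inequality that characterizes the image of $x$ under the sunny generalized nonexpansive retraction onto $F$.

## 4. Conclusion

The strong convergence of the monotone hybrid algorithm of [1], with the retractions determined by (1.1), follows from inequality (3.2) and one weak cluster point. The argument holds in smooth and uniformly convex spaces, for $\liminf(1-\lambda_n)>0$, $r_n\ge a>0$ and arbitrary $\{\beta_n\}\subset[0,1]$. Outside Hilbert spaces, the generalized projections in the algorithm cannot in general be replaced by sunny retractions.
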